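# A Sharp Threshold for Real-Time Optimal Power Flow on Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time optimal power flow (OPF) replaces repeated solutions of a nonconvex problem by small corrections. We ask when small corrections can keep a radial AC network within its limits, given that every instant is feasible by itself. Each bus is allowed a reserve equal to a fraction θ of the rated apparent losses of its lines. For θ ≥ 1/2, and piecewise linear loads whose next breakpoint is known, interpolating solutions of a convex relaxation always succeeds. For every fixed θ in (0, 1/2), it is EXPTIME-complete to distinguish networks that can be operated with no reserve from networks that cannot be operated with reserve θ, when each day follows one of two load profiles and the horizon is unbounded. In that setting, any deterministic algorithm that succeeds with reserve θ whenever exact operation is possible needs exponential time in the worst case. This uses no complexity assumption. We also show that the existence of a continuous feasible dispatch rule on a polytope of loads is undecidable, even with a reserve of 1/400.**

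***Index Terms*—Optimal power flow, time-varying optimization, radial networks, computational complexity.**

## I. Introduction

Real-time OPF rests on an appealing premise. If loads change little between updates, a good operating point should need only a small correction, and finding it should be cheaper than solving OPF again. Tang, Dvijotham and Low [1] built a quasi-Newton controller for the nonlinear AC model on this premise. They also identified its weak point: a branch of local optima can vanish, or cease to be the best one. Their remedy was a periodic reset by a conventional solver, and their tracking bound takes the movement of the optimum as given. This leaves open when a network can be run by small corrections at all, and how hard the corrections are to find.

Several lines of work bear on these questions. Reference [2] gave tracking guarantees for a linearized model; [3] and [4] treated nonconvex time-varying problems; [5] surveyed optimization by feedback; [6] studied the regularity of the map from loads to DC OPF solutions. For the AC model, [7] exhibited disconnected feasible sets, and [8] gave certificates that two operating points cannot be joined feasibly. Exact AC feasibility is NP-hard on trees [9] and strongly NP-hard in general [10]. These hardness results concern a single instant, and they exclude efficient algorithms only if P ≠ NP. On trees the difficulty also disappears once a tolerance is allowed, because static OPF then has a polynomial-time approximation scheme [11].

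In this paper, we show that real-time OPF on trees behaves very differently. We measure tolerance by a reserve at each bus, expressed as a fraction θ of the rated apparent losses of the incident lines. At θ = 1/2, feasibility of each instant is enough for a simple controller to succeed (Theorem 1). For every fixed θ in (0, 1/2), the problem is NP-, PSPACE- or EXPTIME-complete, depending on the horizon and on whether future loads are known (Theorem 2). The last case gives an unconditional worst-case lower bound for deterministic controllers (Corollary 1). Finally, for reserves up to 1/400, no algorithm can decide whether a feasible operating point can be chosen continuously over a polytope of loads (Theorem 3).

The proofs use several earlier ideas. The controller interpolates in the conic relaxation of [12]. Forcing discrete choices through the nonlinearity of a line goes back to [9], and storing bits as edge directions is the idea of constraint logic [13]. Near θ = 1/2, our network enforces only the weak clauses of $(2+\varepsilon)$-SAT [14]. We encode an assignment by all functions of boundedly many variables, as in [15]. Those works decode a single assignment. The new step here is an online decoding that remains valid for unbounded time in a fixed amount of memory. Theorem 3 is a reduction from a theorem of [16].

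## II. Model and Formulation

### A. Network Model

The network is a tree on buses $0,\dots,n$, with slack bus 0. Line $ij$ has impedance $z_{ij}\ne0$, and there are no shunts. A *state* is a vector $V$ of voltage phasors with $V_0>0$. It determines the currents and injections

$$I_{ij}=\frac{V_i-V_j}{z_{ij}},\qquad s_i=p_i+\mathrm jq_i=V_i\sum_{j\sim i}I_{ij}^*. \tag{1}$$

Bus $i$ has a complex load $d_i$ and a controllable device whose range is a fixed rectangle $\mathcal X_i\subset\mathbb C$. A state is *feasible* for $d$ if

$$s_i+d_i\in\mathcal X_i,\qquad \underline V_i\le|V_i|\le\overline V_i,\qquad |I_{ij}|\le\overline I_{ij} \tag{2}$$

for all buses and lines. We assume that rated voltage drops do not exceed the voltages themselves:

$$0<|z_{ij}|\overline I_{ij}\le\min\{\underline V_i,\underline V_j\}. \tag{3}$$

The *rated apparent loss* at bus $i$, which includes reactive consumption, is

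$$L_i=\sum_{j\sim i}|z_{ij}|\,\overline I_{ij}^{\,2}.$$

A state is *$(\theta,\gamma)$-feasible* if each $s_i+d_i$ is within distance $\theta L_i$ of $\mathcal X_i$, and each voltage and current limit holds up to $\gamma$. The power flow equations (1) always hold exactly.

### B. Problem Formulation

A *profile* is a finite list of load vectors at consecutive integer times, joined linearly. An instance has a start-up profile and two day profiles, of types 0 and 1. All three end at a common vector, at which both day profiles begin. The loads follow the start-up profile and then $H$ days of arbitrary types.

A *controller with rate* $K\in\mathbb N$ chooses a state at times $0,1/K,2/K,\dots$. It knows the instance and the types of all days that have begun, including the current one. Its first state is arbitrary, which models a reset. As in [1], the controllable variables are $\mathbf x=(V_0,p_{1:n},q_{1:n})$. The controller's *step size* is the supremum of $\|\mathbf x(t+1/K)-\mathbf x(t)\|_\infty$.

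The problem $\mathrm{RT}(\theta)$ takes a network and profiles with rational data, rationals $\rho,\gamma>0$, a rate $K$ in unary, and a horizon $H$ that is either unary or infinite. It asks us to distinguish two cases.

- **YES:** Some controller with rate $K$ and step size at most $\rho/2$ is feasible at every update, for all sequences of day types.
- **NO:** Every controller with step size at most $\rho$, *at any rate*, fails to be $(\theta,\gamma)$-feasible at some update, for some sequence of day types.

No cost appears, because feasibility is the least that tracking an OPF solution requires. The lower bounds therefore hold for every choice of costs.

## III. The Half-Loss Threshold

### A. Algorithm

The relaxation of [12] has variables $v_i$ and $W_{ij}=W_{ji}^*$, standing for $|V_i|^2$ and $V_iV_j^*$:

$$\begin{aligned}
&\sum_{j\sim i}\frac{v_i-W_{ij}}{z_{ij}^*}+d_i\in\mathcal X_i,\qquad \underline V_i^2\le v_i\le\overline V_i^2,\\
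&v_i+v_j-2\,\mathrm{Re}\,W_{ij}\le|z_{ij}|^2\overline I_{ij}^{\,2},\qquad |W_{ij}|^2\le v_iv_j .
\end{aligned}\tag{4}$$

These constraints are jointly convex in $(v,W,d)$. Every feasible state gives a solution.

**Algorithm 1**

1. In advance, solve (4) once for each load vector listed in the profiles.
2. At each update, interpolate $(v,W)$ with the same weights as the load.
3. Replace each $W_{ij}$ by $W'_{ij}=\sqrt{v_iv_j}\,W_{ij}/|W_{ij}|$.
4. Apply the state with $|V_i|^2=v_i$ and $V_iV_j^*=W'_{ij}$.

*Theorem 1:* Suppose that every listed load vector has a feasible state. Then Algorithm 1 is $(1/2,0)$-feasible at all times. Its step size is at most $\Lambda/K$, where $\Lambda$ depends only on the network. Each update takes $O(n)$ arithmetic operations and square roots. There is also a Lipschitz map $d\mapsto V(d)$ that is $(1/2,0)$-feasible on the whole convex hull of the listed vectors.

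All proofs are in the appendices.

Step 1 may minimize any fixed convex cost of the device outputs. The scheduled cost, which excludes use of the reserve, is then at most the global OPF optimum at each listed vector. Between listed vectors it is at most the linear interpolant of those optima.

### B. Complexity Below the Threshold

*Theorem 2:* For every fixed rational $\theta\in(0,1/2)$, the promise problem $\mathrm{RT}(\theta)$ has the complexity shown in Table I. Hardness holds even when all of the following are true:

1. The tree has depth two and identical, purely reactive branches.
2. Every load vector along the profiles has a feasible state.
3. All nonzero data, including $\gamma$, have polynomially bounded magnitudes and reciprocals.
4. In the YES case, step size $2/K$ is achievable at every rate $K$.

**TABLE I. Complexity of RT(θ) for 0 < θ < 1/2**

| | Identical day profiles | Two day profiles |
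|---|---|---|
| Finite horizon | NP-complete | PSPACE-complete |
| Infinite horizon | PSPACE-complete | EXPTIME-complete |

The first row describes one interval between resets. By item 2 and Theorem 1, all the hard instances can be operated once the reserve reaches 1/2. By item 3 and [11, Theorem 7], each of their instants can be solved in polynomial time with any fixed positive reserve. The difficulty thus lies in joining the instants together.

Computing the corrections is hard even when they are promised to exist.

*Corollary 1:* Fix $\theta\in(0,1/2)$. There is $c>0$ with the following property. Suppose that, on every YES instance with $H=\infty$, a deterministic algorithm outputs the setpoints of a $(\theta,\gamma)$-feasible controller with step size at most $\rho$. Then on infinitely many such instances it performs more than $2^{\ell^c}$ bit operations by the end of the start-up profile, where $\ell$ is the length of the instance.

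The count includes precomputation, and the algorithm may choose its own rate.

### C. Continuous Dispatch Rules

A controller may use its history. A stronger form of the premise of real-time OPF is that the operating point can be chosen as a continuous function of the present load alone.

*Theorem 3:* Consider a radial network, finitely many rational load vectors with convex hull $D$, and a rational $\gamma>0$. No algorithm distinguishes the following cases, even if every $d\in D$ has a feasible state.

- Some continuous map $d\mapsto V(d)$ is feasible on $D$.
- No continuous map $d\mapsto V(d)$ is $(1/400,\gamma)$-feasible on $D$.

With reserve 1/2, such a map always exists by Theorem 1. We do not claim that 1/400 is sharp.

## IV. Construction of the Hard Instances

Fix $\theta<1/2$ and put

$$k=\left\lceil 3/\sqrt{1-2\theta}\right\rceil,\qquad \delta=1/k .$$

### A. Storing Bits in Line Flows

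The network has $N$ branches, called *cells*. Each runs from the slack bus through a *gate* bus to a *leaf*. Set

$$\eta=\delta^2/(C_0N),\qquad\gamma=\eta^3,$$

where $C_0$ is a sufficiently large absolute integer. The slack–gate line has impedance $\mathrm j\eta^3$, and the gate–leaf line has impedance $\mathrm j\eta$. All current ratings are $1+\eta^2$. Table II gives the bus data.

**TABLE II. Bus Data**

| Bus | Voltage limits | Device range $(p,q)$ | Rest load |
|---|---|---|---|
| Slack | $[1,1]$ | $[-N,N]\times[0,N]$ | $0$ |
| Gate | $[0.9,1]$ | $[0,2]\times[0,1]$ | $1$ |
| Leaf | $[0.9,1]$ | $[-1,1]\times[0,1]$ | $-\mathrm j\eta/2$ |

At rest, a leaf injects reactive power. To avoid overvoltage, its line must consume that power by carrying real power in one direction or the other. The direction is the stored bit.

Profiles are concatenations of two operations. Each begins and ends at the rest loads.

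- **Write**$(C)$, for a set $C$ of cells, lasts three time units. The leaf loads in $C$ move to zero, stay there, and return.
- **Test**$(C,\sigma)$, for nonempty $C$ and $\sigma=\pm1$, lasts two time units. The real loads move to a peak and return. At the peak, the gate load is $1+\sigma$ in $C$ and $1-\sigma$ outside $C$. The slack load is $\sigma\big(2N-(1+\delta)|C|\big)$.

*Lemma 1:* Consider any sequence of these operations.

(i) Suppose that the cells are given values $\pm1$, each changing only in Writes that contain the cell. Suppose that at every Test$(C,\sigma)$, at least $(1-\delta)|C|/2$ cells of $C$ have value $\sigma$. Then there is a feasible trajectory with $\|\mathbf x(t)-\mathbf x(t')\|_\infty\le2|t-t'|$. Within an operation, it depends only on that operation and the values before and after it.

(ii) Suppose that a controller with step size at most $\delta$ is $(\theta,\gamma)$-feasible at every update. Then the sign of each leaf's real injection is nonzero and unchanged outside the Writes that contain its cell. At every Test$(C,\sigma)$, at least one cell of $C$ has sign $\sigma$.

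### B. Computing With Weak Tests

The two parts of Lemma 1 are far apart. Exact operation needs almost half of the tested cells to be correct, while a controller with reserve is only shown to get one right. We now show that this still suffices to enforce a computation.

A *program* acts on an assignment $y\in\{0,1\}^\nu$, initially zero. It has two kinds of instruction. **Guess**$(i)$ sets $y_i$ to either value. **Check**$(R)$ is legal only if $y\in R$, where membership in $R$ depends on at most three coordinates.

*Lemma 2:* For fixed $k$, one can construct in polynomial time an initial sequence of operations and a sequence of operations for each instruction, on $N=\mathrm{poly}(\nu)$ cells, with the following properties.

(i) Any legal execution of a program gives, instruction by instruction, cell values satisfying the hypothesis of Lemma 1(i).

(ii) Suppose that the cell signs satisfy the conclusion of Lemma 1(ii). Then there are nonempty sets $Y_0=\{0\},Y_1,Y_2,\dots$ of at most $k$ assignments each. Every member of $Y_m$ arises from a member of $Y_{m-1}$ by a legal execution of instruction $m$. The set $Y_m$ is computable in polynomial time from $Y_{m-1}$, that instruction, and the current signs.

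The reserve may therefore let a controller hedge among $k$ executions, but all of them must be legal. Appendix D uses the day types to defeat all $k$ at once.

## V. Conclusion and Future Directions

On radial networks, a reserve of half the rated apparent line losses makes real-time operation possible whenever each instant is feasible. With any smaller fixed positive fraction, the problem is intractable in the worst case, although each instant can be approximated efficiently. Faster updates do not change this.

The lower bounds use engineered load profiles and count a single violation as failure. They do not describe typical loads or time-averaged error. They are consistent with the bound in [1], which charges for every jump of the tracked optimum.

Two questions remain open. Algorithm 1 needs a tree in order to recover phase angles, and we do not know what reserve suffices on meshed networks. We also do not know where, between 1/400 and 1/2, the problem of Theorem 3 becomes decidable.

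## Appendix A: Proof of Theorem 1

By joint convexity, the interpolated $(v,W)$ solves (4) for the current load. By (3) and (4),

$$\mathrm{Re}\,W_{ij}\ge\tfrac12\max\{\underline V_i^2,\underline V_j^2\}>0 ,$$

so Step 3 is defined. For Step 4, put $V_0=\sqrt{v_0}$ and $V_j^*=W'_{ij}/V_i$ for each child $j$ of $i$. This takes $O(n)$ operations and gives $|V_j|^2=v_j$. The voltage limits therefore hold. Since $\mathrm{Re}\,W'_{ij}\ge\mathrm{Re}\,W_{ij}$, the current limits hold too. Moreover,

$$|W'_{ij}-W_{ij}|=\sqrt{v_iv_j}-|W_{ij}|\le\frac{v_i+v_j}{2}-\mathrm{Re}\,W_{ij}\le\frac{|z_{ij}|^2\overline I_{ij}^{\,2}}{2}.$$

The actual injection is $\sum_j(v_i-W'_{ij})/z_{ij}^*$. It differs from the injection scheduled in (4) by at most $L_i/2$.

The recovery map is smooth on the compact convex set defined by the last three constraints of (4). It is therefore Lipschitz, which gives the step bound. For the last assertion, triangulate the convex hull using listed vectors as vertices, and interpolate $(v,W)$ affinely on each simplex. ∎

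## Appendix B: Proof of Lemma 1

Constants in $O(\cdot)$ are absolute.

*Part (i).* Suppose that a line of reactance $x\le1$ has unit voltage magnitude at both ends and carries real power $P\in[-1,1]$ at angle $\arcsin(xP)$. Each end supplies reactive power $Q_x(P)=(1-\sqrt{1-x^2P^2})/x$, and

$$P^2\le|I|^2=2Q_x(P)/x\le(1+x^2)P^2. \tag{5}$$

Use states in which all magnitudes equal one. Let $P_c\in[-1,1]$ flow from leaf $c$ to its gate, and let $F_c\in[-1,1]$ flow from the gate to the slack bus. The real injections at the leaf, gate and slack bus are $P_c$, $F_c-P_c$ and $-\sum_cF_c$. By (5), all voltage, current and reactive constraints hold, provided that $|P_c|=1$ whenever leaf $c$ has nonzero load.

At rest, let $F_c=P_c$ be the value of cell $c$. In a Write, move $F_c=P_c$ linearly to its new value during the middle time unit.

In a Test, keep $P$ fixed. At the peak, take $F_c=P_c$ in $C$ and $F_c=\sigma$ outside $C$. The gate constraints hold, and the slack constraint reduces to

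$$\sigma\sum_cF_c\ge N-(1+\delta)|C|. \tag{6}$$

This holds because $\sigma\sum_{c\in C}P_c\ge-\delta|C|$. The real power constraints are linear in $(F,d)$, so moving $F$ linearly along with the loads is feasible. Real injections at gates and leaves move at speed at most 2. Reactive ones move at speed $O(\eta)$.

*Part (ii).* The reactive power entering a line of reactance $x$ at end $i$ is

$$\frac{|V_i|^2-|V_j|^2}{2x}+\frac{x|I_{ij}|^2}{2}. \tag{7}$$

In a $(\theta,\gamma)$-feasible state, the current limits put gate voltages at $1+O(\eta^3)$ and leaf voltages at $1+O(\eta)$. Leaf voltage magnitudes are also at most $1+\eta^3$. For a leaf with its rest load, (7) gives

$$\eta/2-\theta\eta(1+\eta^2)^2\le q\le\eta|I|^2/2+O(\eta^2).$$

Hence $q=O(\eta)$ and $|I|^2\ge1-2\theta-O(\eta)$. It follows that

$$p^2=|V|^2|I|^2-q^2\ge9\delta^2-O(\eta)\ge4\delta^2 .$$

A step of size $\delta$ cannot change the sign of $p$.

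The peak of a Test occurs at an integer time, so it is an update at every rate. Suppose that all cells of $C$ have sign $-\sigma$ there. Real power is conserved on every line. The gate constraints thus give $\sigma F_c\le-2\delta+O(\eta)$ in $C$, and the current limits give $\sigma F_c\le1+O(\eta^2)$ elsewhere. Therefore

$$\sigma\sum_cF_c\le N-(1+2\delta)|C|+O(N\eta).$$

But (6) holds up to $\theta L_0=O(N\eta^3)$. This forces $\delta\le O(N\eta)$, which is false for large $C_0$. ∎

## Appendix C: Proof of Lemma 2

Put $u=2k^2$ and $w=2k^3$. Since $k\ge3$, we have $w\ge u+3$. An *event* is a subset of $\{0,1\}^\nu$ determined by at most $w$ coordinates. For each event $E$, create cells $(E,1),\dots,(E,2w)$.

To *test a list* $(E_1,\dots,E_r)$, with $1\le r\le2w$, means to perform Test$(\{(E_j,j):j\le r\},+1)$. The list is *balanced* if every assignment lies in at least $(1-\delta)r/2$ of its entries. An *audit* tests every balanced list. It also performs Test$(\{(E,i),(E^c,j)\},-1)$ for all $E,i,j$.

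The translation is as follows.

- Initially, test the list $(E)$ for every event containing $0$, and then audit.
- For Guess$(i)$, Write all cells whose events depend on $y_i$, and then audit.
- For Check$(R)$, test $(E^c,E\cap R)$ whenever both $E$ and $E\cap R$ are events.

There are polynomially many events and lists. Each list involves a bounded number of coordinates, so the construction takes polynomial time.

For part (i), give cell $(E,j)$ the value $+1$ exactly when the current assignment lies in $E$. Only the cells being written need to change, and every Test has the required fraction of correct cells.

For part (ii), call an event *affirmed* if at least one of its cells has sign $+1$. After an audit, and until the next Write, three properties hold.

**(a)** Exactly one of $E$ and $E^c$ is affirmed, and $\emptyset$ is not. Indeed, $(E,E^c)$ and $(\{0,1\}^\nu)$ are balanced, while the negative Tests prevent an event and its complement from both being affirmed.

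**(b)** If $E\subseteq E'$ and $E$ is affirmed, then so is $E'$. This holds because $(E^c,E')$ is balanced.

**(c)** Let $E_j\subseteq E'_j$ for $j=1,\dots,r$, where $r\le w$. Suppose that every $E'_j$ is affirmed and no $E_j$ is. Then some assignment lies in more than $\delta r$ of the differences $E'_j\setminus E_j$. Otherwise the $2r$ events $E_j$ and $(E'_j)^c$ would form a balanced list with no affirmed entry.

For a set $Y$ of assignments and a set $U$ of at most $w$ coordinates, let $[Y]_U$ be the event of agreeing on $U$ with some member of $Y$. It shrinks as $U$ grows. Call $Y$ *$r$-dominant* if $[Y]_U$ is affirmed whenever $|U|\le r$. Such a set is nonempty, by (a).

*Claim 1: If $|Y|\le2k$ and $Y$ is $u$-dominant, then it is $w$-dominant.*

Otherwise take a minimal $U$ for which $[Y]_U$ is not affirmed. Then $u<|U|\le w$, and $[Y]_{U\setminus\{i\}}$ is affirmed for each $i\in U$. An assignment in $[Y]_{U\setminus\{i\}}\setminus[Y]_U$ differs on $U$ from some member of $Y$ exactly at $i$. For a fixed assignment, each member of $Y$ accounts for at most one $i$. So every assignment lies in at most $2k\le\delta|U|$ of these differences. This contradicts (c).

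*Claim 2: A $w$-dominant set of size at most $2k$ has a $w$-dominant subset of size at most $k$.*

Suppose that $k<|Y|\le2k$, and choose distinct members $y^1,\dots,y^k$. By Claim 1 and repetition, it suffices to show that some $Y\setminus\{y^j\}$ is $u$-dominant. Otherwise, for each $j$ choose $U_j$ of size at most $u$ such that $[Y\setminus\{y^j\}]_{U_j}$ is not affirmed. Their union $U$ has size at most $ku=w$. By (b), none of the events $[Y\setminus\{y^j\}]_U$ is affirmed, although $[Y]_U$ is. An assignment in the $j$th difference agrees on $U$ with $y^j$ and with no other member of $Y$. The $k$ differences are therefore disjoint. Since $\delta k=1$, this contradicts (c).

We now maintain a $w$-dominant set $Y$ of size at most $k$. The initial Tests make $\{0\}$ such a set.

For Guess$(i)$, let $Y'$ contain both possible results for each member of $Y$. Then $[Y']_U=[Y]_{U\setminus\{i\}}$. This event does not depend on $y_i$, so its cells were not written and it is still affirmed. Thus $Y'$ is $w$-dominant, and Claim 2 reduces its size to at most $k$. The subset can be found by trying all subsets of $Y'$.

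For Check$(R)$, let $Y'=Y\cap R$. Given $|U|\le u$, let $U'$ consist of $U$ and the coordinates that determine $R$. The event $[Y]_{U'}$ is affirmed. By (a) and the Tests for this instruction, so is

$$[Y]_{U'}\cap R=[Y']_{U'}\subseteq[Y']_U .$$

By (b) and Claim 1, $Y'$ is $w$-dominant. In particular, it is nonempty. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Upper bounds.* Round voltages to a grid with polynomially many bits. Choose it fine enough that rounding a feasible state changes $\mathbf x$ by at most $\rho/4$, each $s_i$ by at most $\theta L_i/2$, and each voltage and current by at most $\gamma$. Call a grid state *admissible* if it is $(\theta,\gamma)$-feasible with $L_i$ replaced by a fixed rational number in $[L_i/2,L_i]$. This can be checked in polynomial time.

A YES instance has an admissible grid controller with rate $K$ and step size at most $\rho$. A NO instance has none. The existence of such a controller is a safety game whose positions have polynomial length and whose moves can be checked in polynomial time. It can therefore be solved in exponential time. With a unary horizon it can be solved in polynomial space. With identical days there is no opponent. One then seeks a reachable cycle, which is in PSPACE, or a path of polynomial length, which is in NP.

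*Lower bounds.* Consider an alternating machine with configurations $\xi$ of polynomial length. In each move the universal player picks a bit $a$, the existential player then picks a bit $b$, and $\xi$ becomes $G(\xi,a,b)$. Here $G$ is a circuit of polynomial size. Within $T$ moves, every play reaches an accepting or rejecting configuration and stays there. A configuration is *winning* if the existential player can force acceptance, and *losing* otherwise.

Deciding whether the initial configuration is winning is EXPTIME-hard, and is PSPACE-hard for polynomial $T$ [17]. If $G$ ignores $a$, the two problems are PSPACE-hard and NP-hard, respectively.

A program can evaluate a circuit by guessing and checking each gate. It can copy the outputs into its state variables in the same way. Let the start-up program write the initial configuration and an empty buffer. The program for a day does the following.

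1. Append the day's type to the buffer.
2. If the buffer now holds $k$ complete records $(\xi_j,a_j)$, take $a$ from the first record with $\xi_j=\xi$, using $a=0$ if there is none. Guess $b$, replace $\xi$ by $G(\xi,a,b)$, and empty the buffer.
3. Check that $\xi$ is not rejecting.

The conditional step is part of the circuit, so each day type has a fixed program. Call the days needed to fill the buffer a *round*. Translate the programs into profiles by Lemma 2. Set $\rho=\delta$ and $K=4k$, and let $H$ be $T$ rounds or infinity.

If the initial configuration is winning, follow a winning strategy. Lemmas 2(i) and 1(i) give a feasible controller with step size at most $2/K$ at every rate $K$. The instance is YES.

For the converse we prove a stronger statement.

**(∗)** *If a controller with step size at most $\delta$ is always $(\theta,\gamma)$-feasible, then at the end of start-up some member of the set $Y$ of Lemma 2 holds a winning configuration.*

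Suppose that at the beginning of a round all members of $Y$ hold losing configurations. There are at most $k$ of them. For each such $\xi$, there is a bit $a(\xi)$ for which both $G(\xi,a(\xi),0)$ and $G(\xi,a(\xi),1)$ are losing. Let the day types of this round spell out the records $(\xi,a(\xi))$, with repetitions if needed. By Lemmas 1(ii) and 2(ii), every member of $Y$ at the end of the round descends legally from a member at its beginning. All configurations are therefore losing again. After $T$ rounds, $Y$ is nonempty and all its members hold rejecting configurations. Yet they have passed Step 3. This contradiction proves (∗).

A losing initial configuration thus gives a NO instance. If $G$ ignores $a$, omit the buffer and make one move per day. The two day profiles are then identical, and the same proof applies. This gives all four entries of Table I.

Items 1, 3 and 4 of the theorem follow from the construction. For item 2, apply Lemma 1(i) to a single operation, giving every cell the value $\sigma$ in the case of a Test. ∎

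*Proof of Corollary 1.* Fix a coding of Turing machines in which each machine has arbitrarily long codes. Given a string $e$, run the machine coded by $e$ on input $e$ for $2^{|e|}$ steps. Read its output as a list of at most $k$ strings in $\{0,1\}^k$. Let $\Phi(e)$ be the first string in $\{0,1\}^k$ that is not listed.

The relation $\beta=\Phi(e)$ is decidable in exponential time. By [17], it has an alternating machine of the form above. Build the instance for this machine with $H=\infty$, except that the start-up program guesses $\beta\in\{0,1\}^k$ and writes the initial configuration for $(e,\beta)$. This instance is always YES. Its length satisfies $\ell\le|e|^{C_1}$ for long $e$, with $C_1$ depending only on $\theta$. Put $c=1/(2C_1)$.

Given an algorithm as in the corollary, define a machine $\mathcal M$ as follows. On input $e$, it builds this instance and simulates the algorithm for $2^{\ell^c}$ operations. If start-up is completed, it computes $Y$ from the signs of the leaf injections and prints the at most $k$ values of $\beta$ in $Y$. By (∗), this list contains $\Phi(e)$.

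The machine $\mathcal M$ runs in time $2^{O(\sqrt{|e|})}$. If $e$ is a sufficiently long code of $\mathcal M$, its list cannot contain $\Phi(e)$, by the definition of $\Phi$. For all such $e$, the algorithm therefore does not finish start-up within $2^{\ell^c}$ operations. ∎

## Appendix E: Proof of Theorem 3

We use [16, Theorem 1.1(a)]. For a fixed triangulation of the sphere $S^2$, it is undecidable whether a simplicial map $f:A\to S^2$ extends continuously to $X$, given finite simplicial complexes $A\subseteq X$ with $\dim X=4$. By the homotopy extension property, extendability depends only on the homotopy class of $f$.

We may take the target to be the boundary of a tetrahedron with vertices $0,1,2,3$. To do so, send the vertices of one triangle of $S^2$ to $1,2,3$ and all other vertices to $0$. This map has degree $\pm1$, so it is a homotopy equivalence. After barycentric subdivision and simplicial approximation, we may also assume that $A$ is *full*: every simplex of $X$ whose vertices lie in $A$ belongs to $A$. Identify the tetrahedron with

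$$\mathcal T=\Big\{p\in\mathbb R^4:\ \textstyle\sum_{i=0}^3p_i=0,\ p_i\ge-\tfrac14\Big\}.$$

On its boundary, $p_1^2+p_2^2+p_3^2\ge1/48$.

Let $X$ have $M$ vertices and simplices $\tau_1,\dots,\tau_J$. View it as a subset of the probability simplex $\Delta$ on its vertices. For $\lambda\in\Delta$, let $t(\lambda)$ be the weight on vertices outside $A$. Let $f_i(\lambda)$ be the weight on vertices of $A$ that are mapped to $i$. Put $\epsilon=1/(200M)$, $\eta=1/(C_0J)$ and $\gamma=\eta^3$, with $C_0$ large. Define the affine functions

$$a_i=f_i-t-\tfrac14,\qquad h_j=\frac{\eta}{100}\Big(1-\frac1\epsilon\sum_{v\notin\tau_j}\lambda_v\Big).$$

Note that $|h_j|\le2M\eta\le1/2$.

*Network.* All current ratings are $1+\eta^2$. The slack bus has voltage 1 and device range $[0,4]\times[0,1]$. Leaves $1,2,3$ are joined to it by impedances $\mathrm j\eta$. They have voltage limits $[1,1.1]$ and range $[0,4]\times[0,\eta]$. Bus $i\in\{0,1,2,3\}$ has real load $1/100-a_i(\lambda)$, which imposes

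$$p_i\ge a_i(\lambda)-1/100. \tag{8}$$

A chain of lines numbered $0,\dots,J$, each of impedance $\mathrm j\eta^3$, also leaves the slack bus. Its buses have voltage limits $[0.9,1.1]$. The last bus has range $\{0\}\times[-2,2]$ and no load. The others have range $\{0\}$ and reactive loads whose total between the slack bus and line $j\ge1$ is $-1-h_j(\lambda)$. If the chain delivers reactive power $g$ to the slack bus, then line $j\ge1$ carries

$$g-1-h_j(\lambda)+O(J\eta^3) \tag{9}$$

toward it. The loads are affine in $\lambda$. They determine $\lambda$, because the $\tau_j$ include all vertices. So $D$ is identified with $\Delta$.

*An extension gives a rule.* On $\{t\le1/2\}$, put $\tilde p_i=f_i/(1-t)-1/4$. By fullness, $X\cap\{t\le1/2\}$ deformation retracts onto $A$, and $\tilde p$ there is $f$ composed with the retraction. An extension of $f$ can therefore be deformed to agree with $\tilde p$ on this set. By Tietze's theorem, we obtain a continuous map $\tilde p:\Delta\to\mathcal T$ that has the given formula on $\{t\le1/2\}$ and sends $X$ into $\partial\mathcal T$. It satisfies $\tilde p_i\ge a_i$ everywhere, since $a_i\le-1/4$ when $t\ge1/2$.

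Let $\pi(\lambda)$ be the vector $(\lambda-\epsilon)_+$ normalized to have sum one. Then $\|\pi(\lambda)-\lambda\|_1\le1/100$, and $\pi(\lambda)\in X$ whenever some $h_j(\lambda)>0$. Set

$$p=\tilde p(\pi(\lambda)),\qquad g=\max\{0,h_1(\lambda),\dots,h_J(\lambda)\}.$$

Each $a_i$ is 1-Lipschitz in $\ell_1$, so (8) holds. Give the three leaves unit voltage magnitude and real injections $p_1,p_2,p_3$. If $g>0$, then $p\in\partial\mathcal T$. By (5), the three lines then draw at least $\eta/96>g$ of reactive power from the slack bus. Its reactive constraint therefore holds in all cases.

Solve the chain outward from $V_0=1$ and the delivered power $g$. Its voltages are $1+O(J\eta^3)$. By (9), its currents are at most $1+O(J\eta^3)\le1+\eta^2$. The resulting state is feasible and continuous in $\lambda$.

For a single $\lambda$, no extension is needed. Use the formula for $\tilde p$ if $t(\pi(\lambda))\le1/2$, and any point of $\partial\mathcal T$ otherwise. Thus every $d\in D$ has a feasible state.

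*A rule gives an extension.* Take a continuous $(1/400,\gamma)$-feasible rule, and define

$$p(\lambda)=(-p_1-p_2-p_3,\ p_1,\ p_2,\ p_3).$$

The first entry differs from the slack injection by $O(J\eta^3)$. So (8) gives $p_i\ge a_i-1/50$ for all four entries. On $A$, the vector $(a_i)$ is the point $f(\lambda)\in\partial\mathcal T$. Both vectors sum to zero, so they differ by at most $3/50$ in each entry. Since one entry of $f(\lambda)$ equals $-1/4$, the segment between them avoids the origin.

On $X$, some $h_j$ equals $\eta/100$. The rating of line $j$ and (9) then give $g\ge\eta/100-O(\eta^2)$. Suppose that $p(\lambda)=0$. The three leaf currents are then $O(\eta)$. By (7) and the leaves' lower voltage limits,

$$q_0\le-\eta/100+O(\eta^2).$$

But the reserve requires $q_0\ge-L_0/400=-3\eta/400-O(\eta^3)$, a contradiction.

Hence $p$ has no zero on $X$. Its radial projection onto $\partial\mathcal T$ is defined on $X$ and is homotopic to $f$ on $A$. So $f$ extends. ∎
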